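# DEFINABLE AVERAGED MAPPINGS OF $\mathbb R^d$ WITH A FIXED POINT HAVE ORBITS OF FINITE LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an averaged self-mapping of a closed convex subset of $\mathbb R^d$ which has a fixed point and is definable in an o-minimal structure (for example, semialgebraic). We prove that every orbit $x_{n+1}=Tx_n$ has finite length. In particular $\|x_{n+1}-x_n\|=o(1/n)$, whereas the general estimate is $o(1/\sqrt n)$. No objective function or angle condition is assumed. If, in addition, a Hölder error bound with exponent $\gamma\in(0,1)$ holds near the limit $p$, then $\|x_n-p\|=O(n^{-\gamma/(1-\gamma)})$, with a constant depending on $T$ and the orbit. This exponent is twice the known one and is optimal. Without definability, both conclusions fail in the plane. We derive consequences for Douglas–Rachford splitting and for a stationary $K$-mapping scheme for split generalized equilibrium, variational inequality and fixed point problems.

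*Mathematics Subject Classification:* 47H09, 47J25, 03C64, 90C33.

*Key words and phrases:* Averaged mapping, $K$-mapping, Split generalized equilibrium problem, O-minimal structure, Finite length.

## 1. Introduction

In what follows, $C\subseteq\mathbb R^d$ and $Q\subseteq\mathbb R^{d'}$ are nonempty closed convex sets, all norms are Euclidean, and $\mathbb B(q,R)$ is the closed ball with centre $q$ and radius $R$.

The *fixed point problem* (FPP) for nonexpansive mappings $T_1,\dots,T_N:C\to C$ asks for a point of $\bigcap_i\mathrm{Fix}(T_i)$. The *variational inequality problem* (VIP) for $B:C\to\mathbb R^d$ asks for $x\in C$ with
$$\langle Bx,y-x\rangle\ge0,\quad\forall y\in C.$$
Given a linear map $A:\mathbb R^d\to\mathbb R^{d'}$ and bifunctions $F_1,\phi_1$ on $C\times C$ and $F_2,\phi_2$ on $Q\times Q$, the *split generalized equilibrium problem* (SGEP) asks for $x\in C$ with $Ax\in Q$ and
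$$F_1(x,y)+\phi_1(y,x)-\phi_1(x,x)\ge0,\quad\forall y\in C,$$
$$F_2(Ax,z)+\phi_2(z,Ax)-\phi_2(Ax,Ax)\ge0,\quad\forall z\in Q.$$
We write $\Theta$ for the set of common solutions of the three problems.

In 2009, Kangtunyakarn and Suantai [16] encoded the FPP in the *$K$-mapping*
$$K=\big(\lambda_NT_N+(1-\lambda_N)I\big)\cdots\big(\lambda_1T_1+(1-\lambda_1)I\big).$$
In 2019, Farid and Kazmi [14] combined it with the resolvents $T_r^{(F_i,\phi_i)}$ of the equilibrium problems. They obtained a viscosity method which converges strongly to a point of $\Theta$ in Hilbert spaces. With constant parameters and without the viscosity term, which is not needed for convergence in finite dimensions, their method reads
$$\begin{aligned}
u_n&=T_r^{(F_1,\phi_1)}\big(x_n+\delta A^*(T_r^{(F_2,\phi_2)}-I)Ax_n\big),\\
y_n&=P_C(u_n-\mu Bu_n),\\
x_{n+1}&=\beta x_n+(1-\beta)Ky_n.
\end{aligned}\tag{1.1}$$
No rate is given in [14].

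Like the proximal point and Douglas–Rachford methods, (1.1) iterates one averaged mapping $T$. For such mappings $\|x_{n+1}-x_n\|=o(n^{-1/2})$, and this exponent is optimal in Hilbert space; see Brézis and Lions [8] and Davis and Yin [10]. Borwein, Li and Tam [6] studied the Hölder error bound
$$\operatorname{dist}(x,\mathrm{Fix}(T))\le M\|x-Tx\|^\gamma,\tag{1.2}$$
which semialgebraic mappings satisfy locally for some $\gamma\in(0,1)$. It gives convergence to the limit $p$ at the rate
$$\|x_n-p\|=O\big(n^{-\gamma/(2(1-\gamma))}\big).\tag{1.3}$$
Liu and Lourenço [18] treated more general error bounds and definable mappings. For small $\gamma$, these estimates do not give finite length, that is, $\sum_n\|x_{n+1}-x_n\|<\infty$.

Finite length is known when there is a function to minimize. Łojasiewicz [19] and Kurdyka [17] proved it for bounded trajectories of analytic and definable gradient flows, and Attouch, Bolte and Svaiter [1] proved it for descent methods. Böhm and Daniilidis [5] obtained it for convex proximal gradient methods. For products of orthogonal projections onto subspaces, Badea and Seifert [2] proved that the steps are $o(1/n)$; see also Reich and Zalas [20].

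The data of (1.1) need not come from any function, and they may rotate. In fact, the analogue of Łojasiewicz's theorem for monotone flows is false. The polynomial field $z\mapsto(i+|z|^2)z$ is monotone on $\mathbb C=\mathbb R^2$, but the solution of $\dot z=-(i+|z|^2)z$, $z(0)=1$, has speed at least $|z(t)|=(1+2t)^{-1/2}$.

We show that the discrete statement is nevertheless true: in $\mathbb R^d$, all orbits of a definable averaged mapping with a fixed point have finite length. Under (1.2), definability also doubles the exponent in (1.3). The idea is that a long orbit in a small region must contain triangles on which $I-T$ is nearly a rotation. Definability arranges such triangles along curves. Monotonicity forces a curve to move whenever the rotation rate changes, and a bounded definable curve can move only a finite distance.

The results concern constant parameters in finite dimensions. They do not cover the viscosity term of [14], and their constants are not explicit.

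## 2. Preliminaries

This section collects the facts on averaged mappings and definable sets used in the proof.

**Definition 2.1.** [3]. A mapping $T:C\to C$ is *averaged* if $T=(1-\alpha)I+\alpha S$ with $\alpha\in(0,1)$ and $S:C\to\mathbb R^d$ nonexpansive.

For such $T$ put
$$G=I-T,\qquad m(x,y)=\langle Gx-Gy,x-y\rangle,\qquad\kappa=\frac1{2(1-\alpha)}.$$
Nonexpansiveness of $S=I-G/\alpha$ means that $\|Gx-Gy\|^2\le2\alpha\,m(x,y)$. Hence
$$\tfrac12\|Gx-Gy\|^2\le m(x,y)\le\kappa\big(\|x-y\|^2-\|Tx-Ty\|^2\big).\tag{2.1}$$
For an orbit $x_n=T^nx_0$ we write $\ell_n=\|x_{n+1}-x_n\|=\|Gx_n\|$.

**Lemma 2.2.** *Let $T$ be averaged with $\mathrm{Fix}(T)\neq\emptyset$. Then:*

(i) *$\{\ell_n\}$ is nonincreasing and $\sum_n\ell_n^2\le2\kappa\operatorname{dist}(x_0,\mathrm{Fix}(T))^2$;*

(ii) *$x_n$ converges to some $p\in\mathrm{Fix}(T)$, and $\|x_n-p\|\le2\operatorname{dist}(x_n,\mathrm{Fix}(T))$;*

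(iii) *$\sum_{n\ge0}m(x_n,x_{n+j})\le\kappa j^2\ell_0^2$ for every $j\ge0$.*

*Proof.* Nonexpansiveness gives $\ell_{n+1}\le\ell_n$. Summing (2.1) over the pairs $(x_n,q)$ with $q\in\mathrm{Fix}(T)$ gives (i), and summing it over the pairs $(x_n,x_{n+j})$ gives (iii). Each sequence $\|x_n-q\|$ is nonincreasing, and every cluster point is fixed by (i). Thus $x_n\to p\in\mathrm{Fix}(T)$ and $\|p-q\|\le\|x_n-q\|$, which gives (ii). $\square$

For a triple $\Delta=(y_1,y_2,y_3)\in C^3$, with indices modulo 3, let $\Delta^-=(y_1,y_3,y_2)$ and
$$c(\Delta)=\sum_i\langle Gy_i,y_{i+1}-y_i\rangle,\qquad m(\Delta)=\sum_im(y_i,y_{i+1}).$$
The *circulation* $c(\Delta)$ is nonpositive when $G$ is the gradient of a convex function. Angle-boundedness in the sense of Brézis and Browder [7] bounds it by a multiple of $m(\Delta)$. We assume neither property.

**Lemma 2.3.** *Put $\chi=\langle Gy_3-Gy_1,y_2-y_1\rangle$. Then:*

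(i) $c(\Delta)+c(\Delta^-)=-m(\Delta)$;

(ii) $c(\Delta)\le\|Gy_3-Gy_1\|\,\|y_2-y_1\|$;

(iii) $|\chi|\le\max\{c(\Delta),c(\Delta^-)\}+m(\Delta)$;

(iv) $|\chi+\langle Gy_2-Gy_1,y_3-y_1\rangle|\le m(\Delta)$.

*Proof.* Expansion gives (i) and $c(\Delta)=-\chi-m(y_2,y_3)$. Since $m\ge0$, these imply (ii) and (iii). The expression inside the absolute value in (iv) equals $m(y_1,y_2)+m(y_1,y_3)-m(y_2,y_3)$. $\square$

**Definition 2.4.** [11, 12]. An *o-minimal structure* consists of Boolean algebras of subsets of $\mathbb R^k$, $k\ge1$, which contain the semialgebraic sets, are stable under products and coordinate projections, and whose members in $\mathbb R$ are finite unions of points and intervals. Its members are called *definable*. A mapping is definable if its graph is.

We fix one such structure. Examples are the semialgebraic sets, the globally subanalytic sets, and the structure generated by the latter and the exponential function. Sets described by first-order formulas in definable data are definable. This applies in particular to derivatives and to finite-valued suprema over definable families.

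**Lemma 2.5.** [11, Chapters 3, 6, 7], [12].

(i) *A definable function on $(0,a)$ is $C^1$ and monotone on some interval $(0,a')$.*

(ii) *A definable family of nonempty sets has a definable selection.*

(iii) *If $f:P\times(0,\infty)\to[-1,1]$ is definable, then $(0,\infty)$ splits into points and intervals on which $f(\pi,\cdot)$ is monotone, and their number is bounded independently of $\pi\in P$. Hence the total variation of $f(\pi,\cdot)$ is bounded independently of $\pi$.*

**Remark 2.6.** Let $y:(0,a)\to\mathbb R^k$ be bounded and definable. Its coordinates are monotone near $0$, so for small $t$,
$$\int_0^t\|y'(s)\|\,ds\le\sqrt k\,\|y(t)-y(0+)\|.\tag{2.2}$$
The function $s\|y'(s)\|$ is also monotone near $0$. By (2.2) its limit at $0$ is $0$, so it is nondecreasing there.

**Assumption 2.7.** The pairs $(F_i,\phi_i)$ satisfy the hypotheses of [14, Lemma 2.13]. We use only the conclusion of that lemma: each $T_r^{(F_i,\phi_i)}$ is everywhere defined, single-valued and firmly nonexpansive, and its fixed points are the solutions of the corresponding equilibrium problem. Further, $B$ is $\tau$-inverse strongly monotone, the $T_i$ are nonexpansive, $\Theta\ne\emptyset$, and
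$$r,\delta>0,\quad\delta\|A\|^2<1,\quad0<\mu<2\tau,\quad\beta,\lambda_1,\dots,\lambda_{N-1}\in(0,1),\quad\lambda_N\in(0,1].$$

## 3. Main Results

We first treat an arbitrary definable averaged mapping and then return to (1.1).

**Theorem 3.1.** *Let $C\subseteq\mathbb R^d$ be closed and convex, and let $T:C\to C$ be averaged and definable, with $\mathrm{Fix}(T)\ne\emptyset$. Let $x_n=T^nx_0$, $\ell_n=\|x_{n+1}-x_n\|$ and $p=\lim x_n$.*

(i) *The series $\sum_n\ell_n$ converges and $n\ell_n\to0$, both uniformly for $x_0$ in bounded subsets of $C$.*

(ii) *Fix $x_0$, $R_0>0$ and $\gamma\in(0,1)$, and put*
$$\omega(t)=\sup\{\operatorname{dist}(x,\mathrm{Fix}(T)):x\in C\cap\mathbb B(p,R_0),\ \|x-Tx\|\le t\}.$$
*There is $M$ such that, for all large $n$,*
$$\sum_{k\ge n}\ell_k\le M\big(\omega(4\ell_n)+\ell_n^\gamma\big).$$

(iii) *If (1.2) holds in a neighbourhood of $p$ in $C$ with $\gamma\in(0,1)$, then*
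$$\|x_n-p\|\le\sum_{k\ge n}\ell_k=O\big(n^{-\gamma/(1-\gamma)}\big),\qquad\ell_n=O\big(n^{-1/(1-\gamma)}\big).$$
*Such a $\gamma$ exists whenever $T$ is semialgebraic or globally subanalytic.*

*Proof.* Fix $\gamma\in(0,1)$ and a bounded definable set $Z\subseteq C$ containing a fixed point. Put
$$Z_t=\{x\in Z:\|Gx\|\le t\}.$$
Constants denoted by $M,M_1,M_2$ may depend on $T$, $Z$ and $\gamma$. Choose an integer $J$ with $2^J\ge1440d$, and set
$$\varepsilon=\frac1{360d(2J+1)},\qquad\nu=\frac{1-\gamma}4,\qquad\Lambda=\frac{384}{(\varepsilon\nu)^2}.$$

For $t,\rho>0$, call $\Delta=(y_1,y_2,y_3)$ a *$(t,\rho)$-vortex* if
$$y_i\in Z_t,\qquad\|y_i-y_j\|\le\rho\quad\text{for all }i,j,\qquad c(\Delta)\ge\varepsilon t\rho.$$
Its *persistence* and its *shape* are
$$\eta=\frac{t\rho^2}{m(\Delta)},\qquad\sigma=\Big(\frac{Gy_i}t,\ \frac{y_i-y_1}\rho\Big)_{i=1}^3\in[-1,1]^{6d}.$$
By Lemma 2.3(ii) and (2.1), we have $c(\Delta)\le\rho\sqrt{2m(\Delta)}$ and $c(\Delta)\le2t\operatorname{diam}Z$. Thus every vortex has $m(\Delta)>0$ and
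$$\eta\le\frac{2\rho^2}{\varepsilon^2t},\qquad\rho\le\frac{2\operatorname{diam}Z}\varepsilon.\tag{3.1}$$

With the convention $\sup\emptyset=0$, define:

- $h(q,R,t,\rho)$, the supremum of the persistences of the $(t,\rho)$-vortices with vertices in $\mathbb B(q,R)$;
- $h_*(t)$, the supremum, over all $\rho>0$, of the persistences of the $(t,\rho)$-vortices with $\eta\ge\Lambda\rho$.

Both functions are finite by (3.1), and both are definable. The argument consists of five claims.

**Claim 1.** *Let $\Delta$ be a $(t,\rho)$-vortex with persistence $\eta\ge\Lambda\rho$, and put*
$$\theta=\frac{8\rho}{\varepsilon\nu\eta}\le\frac{\varepsilon\nu}{48}.\tag{3.2}$$
*Let $\tilde\Delta$ be a $((1+a)t,(1+b)\rho)$-vortex, where $|a|,|b|\le\theta$ and $|a-b|\ge\nu\theta$. Then their shapes and first vertices satisfy*
$$\|\tilde\sigma-\sigma\|\ge\theta/\Lambda\qquad\text{or}\qquad\|\tilde y_1-y_1\|\ge\theta\eta/\Lambda.$$

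Write $g_i=Gy_i$, $\tilde g_i=G\tilde y_i$, $\zeta=\|\tilde\sigma-\sigma\|$ and $w=\tilde y_1-y_1$. Suppose that $\zeta<\theta/\Lambda$. By the definition of shape,
$$\tilde g_i-g_i=ag_i+e_i,\qquad\tilde y_i-y_i=w+b(y_i-y_1)+f_i,$$
where $\|e_i\|\le2t\zeta$ and $\|f_i\|\le2\rho\zeta$. In particular,
$$\|\tilde g_i-g_i\|\le2\theta t,\qquad\|\tilde y_i-y_i\|\le\|w\|+2\theta\rho.$$
For either choice of sign, monotonicity of $G$ gives
$$\begin{aligned}
0\le\sum_im(y_{i\pm1},\tilde y_i)={}&m(\Delta)-\sum_i\langle\tilde g_i-g_i,y_{i\pm1}-y_i\rangle\\
&-\sum_i\langle g_{i\pm1}-g_i,\tilde y_i-y_i\rangle+\sum_i\langle\tilde g_i-g_i,\tilde y_i-y_i\rangle.
\end{aligned}$$
Put $c_+=c(\Delta)$ and $c_-=c(\Delta^-)$. Since $\sum_i(g_{i\pm1}-g_i)=0$ and $\sum_i\langle g_{i\pm1}-g_i,y_i\rangle=c_\mp$, we obtain
$$ac_\pm+bc_\mp\le m(\Delta)+18t\rho\zeta+6\theta t(\|w\|+2\theta\rho).$$
Substitute $c_-=-c_+-m(\Delta)$, choose the sign of $a-b$, and divide by $t\rho$. This yields
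$$\varepsilon\nu\theta\le\frac{2\rho}\eta+18\zeta+12\theta^2+\frac{6\theta\|w\|}\rho.$$
Each of the first three terms on the right is at most $\varepsilon\nu\theta/4$. Hence $\|w\|\ge\varepsilon\nu\rho/24=2\theta\eta/\Lambda$.

**Claim 2.** *There is $M_1$ such that, for all $q\in\mathbb R^d$ and $0<t\le R$,*
$$\sum_{k\ge1,\ 2^kt\le16R}\min\{h(q,R,t,2^kt),R\}\le M_1R.$$

Abbreviate $h(\rho)=h(q,R,t,\rho)$ and put $\Phi(\rho)=\min\{h(\rho)/R,1\}$. Call $\rho$ *active* if $h(\rho)>2\Lambda\rho$. For active $\rho$, select a $(t,\rho)$-vortex in $\mathbb B(q,R)$ with persistence $\eta(\rho)>h(\rho)/2$, definably in $(q,R,t,\rho)$. Let $\sigma(\rho)$ be its shape and $y(\rho)$ its first vertex. For inactive $\rho$ put $\sigma(\rho)=0$ and $y(\rho)=q$.

By Lemma 2.5(iii), the functions $\Phi$, $\sigma$, $(y-q)/R$ and the indicator function of the active set have total variation in $\rho$ bounded independently of $(q,R,t)$.

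Let $r_0=t$ and $r_{i+1}=(1+\theta_i)r_i$. Here $\theta_i$ is given by (3.2) for the selected vortex if $r_i$ is active, and $\theta_i=1$ otherwise. By (3.1), $\theta_i\ge\varepsilon t/(4R)$ as long as $r_i\le16R$. So there is a first index $i_*$ with $r_{i_*}>16R$, and $r_{i_*}\le32R$. For $i<i_*$ there are three cases.

- If $r_i$ and $r_{i+1}$ are active, Claim 1 with $a=0$ and $b=\theta_i$ gives
$$\theta_i\Phi(r_i)\le2\Lambda\big(\|\sigma(r_{i+1})-\sigma(r_i)\|+\|y(r_{i+1})-y(r_i)\|/R\big).$$
- If $r_i$ is active and $r_{i+1}$ is not, then $\theta_i\Phi(r_i)\le1$, and the indicator function changes by $1$.
- If $r_i$ is inactive, then $\theta_i\Phi(r_i)\le2\Lambda(r_{i+1}-r_i)/R$.

It follows that $\sum_{i<i_*}\theta_i\Phi(r_i)\le M$, independently of $(q,R,t)$. Since $\log(1+\theta_i)\le\theta_i\le1$,
$$\int_t^{16R}\Phi(\rho)\,\frac{d\rho}\rho\le M+\operatorname{Var}\Phi.$$
Finally, $\Phi(2^kt)$ is at most the mean of $\Phi$ on $[2^{k-1}t,2^kt]$ with respect to $d\rho/\rho$, plus its variation on that interval. Summing over $k$ proves the claim.

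**Claim 3.** *Fix an integer $l\ge1$ and put $e(t)=\sup_{x\in Z_t}\operatorname{dist}(x,Z_{2^{-l}t})$. Then*
$$\Psi(t)=\sum_{j\ge0}\big(h_*(2^{-j}t)+e(2^{-j}t)+2^{-j}t\big)$$
*satisfies $\Psi(t)\to0$ and $\Psi(t)=O(\operatorname{diam}Z_{4t}+t^\gamma)$ as $t\downarrow0$.*

We begin with $e$. Select definably $x(t)\in Z_t$ with $\operatorname{dist}(x(t),Z_{2^{-l}t})\ge e(t)/2$. Then $e(t)\le2\|x(t)-x(2^{-l}t)\|$. For small $t$, (2.2) gives
$$\sum_je(2^{-j}t)\le2l\int_0^t\|x'(s)\|\,ds\le2l\sqrt d\,\operatorname{diam}Z_t,$$
and the integral tends to $0$ with $t$.

By o-minimality, $h_*$ either vanishes near $0$ or is positive near $0$. Only the second case needs an argument. Select definably $\rho(t)$ and a $(t,\rho(t))$-vortex with persistence
$$\eta(t)\ge\max\{h_*(t)/2,\ \Lambda\rho(t)\}.$$
Let $\sigma(t)$ be its shape and $y(t)\in Z_t$ its first vertex. By Lemma 2.5(i) and l'Hôpital's rule, the limit
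$$b_0=\lim_{t\downarrow0}\frac{t\rho'(t)}{\rho(t)}=\lim_{t\downarrow0}\frac{\log\rho(t)}{\log t}$$
exists in the extended real line. Since $\rho$ is bounded, $b_0\ge0$.

If $b_0>(1+\gamma)/2$, then $\rho(t)^2\le t^{1+\gamma}$ for small $t$. By (3.1), $h_*(t)\le4t^\gamma/\varepsilon^2$, which suffices.

Suppose now that $b_0\le(1+\gamma)/2=1-2\nu$. For small $t$, let $\theta$ be given by (3.2), and compare the vortices selected at $t$ and at $\tilde t=(1+\theta)t$. We have
$$1-\theta\le(1+\theta)^{-\nu}\le\frac{\rho(\tilde t)}{\rho(t)}\le(1+\theta)^{1-\nu}\le1+(1-\nu)\theta.$$
So Claim 1 applies with $a=\theta$. By Remark 2.6, $s\|\sigma'(s)\|\to0$, and therefore $\|\sigma(\tilde t)-\sigma(t)\|<\theta/\Lambda$ for small $t$. The function $\psi(s)=s\|y'(s)\|$ is nondecreasing near $0$. Hence
$$\theta\eta(t)/\Lambda\le\|y(\tilde t)-y(t)\|\le\theta\psi(2t),$$
and so
$$h_*(t)\le2\Lambda\psi(2t)\le3\Lambda\int_{2t}^{4t}\|y'(s)\|\,ds.$$
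Using (2.2) again, we get
$$\sum_jh_*(2^{-j}t)\le3\Lambda\int_0^{4t}\|y'(s)\|\,ds\le3\Lambda\sqrt d\,\operatorname{diam}Z_{4t}.$$
This integral also tends to $0$, and the claim follows.

**Claim 4.** *There is $M_2$ with the following property. Suppose that an orbit lies in $Z$, that $t/2\le\ell_s\le t$ for $0\le s<n$, and that $x_0,\dots,x_n\in\mathbb B(q,R)$, where $R\ge t>0$. Then*
$$tn\le M_2\big(R+h_*(t)\big).$$

Put $g_s=Gx_s$ and $\rho_k=2^kt$. Let $\bar k$ be the least integer with $\rho_{\bar k}\ge8R$, so that $\rho_{\bar k}<16R$. Fix $\xi>0$ with $288\kappa\xi\le1/(90d)$, and put $n'=n-2^{\bar k}$. If $n'<2^{\bar k}/\xi$, then $tn\le16(1+1/\xi)R$. We may therefore assume that $2^{\bar k}\le\xi n'$.

*A dyadic decomposition of the steps.* Let $j$ and $u$ be independent and uniformly distributed on $\{0,\dots,n'-1\}$ and $\{0,\dots,2^{\bar k}-1\}$, and put $s=j+u$. For $0\le k\le\bar k$, let $\mathbb E_k$ denote conditional expectation given $(j,\lfloor u/2^k\rfloor)$. Given these data, $s$ is uniform on the block of $2^k$ integers starting at $a_k=j+2^k\lfloor u/2^k\rfloor$. Put $b_k=a_k+2^k$ and, for $k\ge1$, $o_k=a_k+2^{k-1}$. All these indices are less than $n$. Define
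$$V_k=\frac{\mathbb E_kg_s}t=\frac{x_{a_k}-x_{b_k}}{\rho_k},$$
and, for $1\le k\le\bar k$,
$$z_k=V_{k-1}-V_k,\qquad w_k=\frac{x_{a_k}-2x_{o_k}+x_{b_k}}{\rho_k}.$$
Then $z_k=\pm w_k$, according to the half of the block containing $s$, and $\|w_k\|\le1$. The $z_k$ are orthogonal martingale differences. Since $1/2\le\|V_0\|\le1$ and $\|V_{\bar k}\|\le1/4$,
$$\frac3{16}\le\sum_{k=1}^{\bar k}\mathbb E\|z_k\|^2\le1.\tag{3.3}$$

Consider the triples $\Delta_k'=(x_{o_k},x_{a_k},x_s)$ and $\Delta_k''=(x_{o_k},x_{b_k},x_s)$, which have diameter at most $\rho_k$, and put
$$D_k=\frac{m(\Delta_k')+m(\Delta_k'')}{t\rho_k}.$$
The numerator has six terms, each at most $2t\rho_k$. For fixed $u$, each term involves two indices at fixed offsets from $j$ which differ by at most $2^k$. Averaging over $j$ and using Lemma 2.2(iii), we get
$$0\le D_k\le12,\qquad\mathbb ED_k\le\frac{6\kappa\,2^k}{n'}=\frac{6\kappa\rho_k}{tn'}.\tag{3.4}$$

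*A lower bound for fourth moments.* Lemma 2.3(iv), applied to both triples, gives $\langle V_0,w_k\rangle=X_k+Y_k$, where $|Y_k|\le D_k$ and
$$X_k=\frac{\langle g_{o_k},w_k\rangle}t-\frac{\langle g_{a_k}-2g_{o_k}+g_{b_k},\,x_s-x_{o_k}\rangle}{t\rho_k}.$$
When $s$ increases by one inside its block of length $2^k$, $X_k$ changes by at most $4\cdot2^{-k}$. Write $\partial_i=\mathbb E_{i-1}-\mathbb E_i$. For $i<k$ it follows that
$$\langle z_i,w_k\rangle=\partial_iX_k+\partial_iY_k,\qquad|\partial_iX_k|\le4\cdot2^{i-k}.$$
Real numbers with $v=v_1+v_2$ satisfy $v^2\le2|v||v_1|+v_2^2$. Therefore
$$\langle z_i,z_k\rangle^2\le4\cdot2^{i-k}\big(\|z_i\|^2+\|z_k\|^2\big)+(\partial_iY_k)^2.$$
By orthogonality and (3.4), $\sum_i\mathbb E(\partial_iY_k)^2\le\mathbb EY_k^2\le72\kappa\,2^k/n'$. With (3.3) this gives
$$\sum_{|i-k|>J}\mathbb E\langle z_i,z_k\rangle^2\le16\cdot2^{-J}+288\kappa\xi\le\frac2{90d}.$$
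The pairs with $|i-k|\le J$ contribute at most $(2J+1)\sum_k\mathbb E\|z_k\|^4$.

The Gram matrix of the $z_k$ has rank at most $d$, so
$$\Big(\sum_k\|z_k\|^2\Big)^2\le d\sum_{i,k}\langle z_i,z_k\rangle^2.$$
By (3.3) and Jensen's inequality, the expectation of the left side exceeds $1/30$. We conclude that
$$\sum_k\mathbb E\|z_k\|^4\ge\frac1{90d(2J+1)}=4\varepsilon.\tag{3.5}$$

*An upper bound for fourth moments.* Put $h_k=h(q,R,t,\rho_k)$. Every triple $\Delta$ in $Z_t\cap\mathbb B(q,R)$ of diameter at most $\rho_k$ satisfies
$$c(\Delta)\le\varepsilon t\rho_k+\frac{2h_k}{\rho_k}\,m(\Delta).$$
This is clear if $\Delta$ is not a $(t,\rho_k)$-vortex. If it is one, use $c(\Delta)\le2t\rho_k$ and $t\rho_k^2\le h_km(\Delta)$. Applying Lemma 2.3(iii) to $\Delta_k'$ and $\Delta_k''$, we obtain
$$|\langle V_0-g_{o_k}/t,\,w_k\rangle|\le2\varepsilon+(1+2h_k/\rho_k)D_k.$$
Since $\mathbb E_kz_k=0$ and $\mathbb E_{k-1}V_0=V_k+z_k$,
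$$\|w_k\|^2=\mathbb E_k\langle V_0-g_{o_k}/t,\,z_k\rangle\le2\varepsilon+(1+2h_k/\rho_k)\,\mathbb E_kD_k.$$
Multiply by $\|w_k\|^2\le1$, take expectations and sum over $k$. By (3.3)–(3.5),
$$4\varepsilon\le2\varepsilon+\frac{6\kappa}{tn'}\sum_{k=1}^{\bar k}(\rho_k+2h_k).\tag{3.6}$$

Here $\sum_k\rho_k\le32R$. By Claim 2, the terms $h_k\le R$ have sum at most $M_1R$, and there are at most $M_1$ other terms. By the definition of $h_*$, each $h_k$ is at most $\max\{16\Lambda R,h_*(t)\}$. Thus (3.6) gives $tn'\le M(R+h_*(t))$. Since $tn\le tn'+16R$, the claim follows.

**Claim 5.** *Choose $l$ in Claim 3 with $2^l\ge2M_2$. Every orbit lying in $Z$ with $\ell_0\le t$ satisfies*
$$\sum_{n\ge0}\ell_n\le2M_2\Psi(t).$$

Put $t_j=2^{-j}t$. By Lemma 2.2(i), the indices $s$ with $t_j/2<\ell_s\le t_j$ form a finite interval. Let $n_j$ be its cardinality. If $n_j>0$, let $a$ be its first element, and choose $q\in Z_{2^{-l}t_j}$ with $\|x_a-q\|\le e(t_j)+t_j$. For every $s$,
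$$\|x_{s+1}-q\|\le\|Tx_s-Tq\|+\|Gq\|\le\|x_s-q\|+2^{-l}t_j.$$
So Claim 4 applies to the orbit of $x_a$, with $R=e(t_j)+t_j+2^{-l}t_jn_j$. It gives
$$t_jn_j\le M_2\big(e(t_j)+t_j+h_*(t_j)\big)+\tfrac12t_jn_j.$$
Since $\sum_n\ell_n\le\sum_jt_jn_j$, the claim follows.

We can now prove the three assertions.

(i) Take $\gamma=1/2$ and $Z=C\cap\mathbb B(q,R)$ with $q\in\mathrm{Fix}(T)$. This set is invariant under $T$. For $x_0\in Z$, Lemma 2.2(i) gives $\ell_n\le R\sqrt{2\kappa/(n+1)}$. Claim 5, applied to the orbit of $x_n$, and Claim 3 give
$$L_n:=\sum_{k\ge n}\ell_k\le2M_2\Psi\big(R\sqrt{2\kappa/(n+1)}\big)\to0,$$
uniformly in $x_0\in Z$. Since $\{\ell_n\}$ is nonincreasing, $n\ell_{2n}\le L_n$, and (i) follows.

(ii) Take
$$Z=\{x\in C\cap\mathbb B(p,R_0):\|x-p\|\le2\operatorname{dist}(x,\mathrm{Fix}(T))\}.$$
This set is definable and contains $p$. By Lemma 2.2(ii), it contains $x_n$ for all large $n$. Moreover $\operatorname{diam}Z_t\le4\omega(t)$. If $\ell_n=0$, then $L_n=0$. Otherwise apply Claims 5 and 3 with $t=\ell_n$.

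(iii) We may assume that all $L_n$ are positive. By (ii) with $R_0$ small, $L_n\le M\ell_n^\gamma$ for large $n$. Put $a=1/\gamma-1$. Convexity of $s\mapsto s^{-a}$ gives
$$L_{n+1}^{-a}-L_n^{-a}\ge aL_n^{-1/\gamma}\ell_n\ge aM^{-1/\gamma}.$$
Hence $L_n=O(n^{-1/a})$, and $n\ell_{2n}\le L_n$ gives the estimate for $\ell_n$.

For the last statement, use the Łojasiewicz inequality [4, Theorem 6.4]: if $f,g$ are continuous functions with compact subanalytic graphs on a common domain and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|\le M|f|^\gamma$ for some $\gamma\in(0,1)$. Apply it to $f=\|G(\cdot)\|$ and $g=\operatorname{dist}(\cdot,\mathrm{Fix}(T))$ on $C\cap\mathbb B(p,1)$. $\square$

The use of definable curves of extremal points in Claim 3 follows Kurdyka [17]; for nested definable sets, see Daniilidis and Drusvyatskiy [9]. Measuring the bending of a path by a square sum over dyadic scales, as in Claim 4, is in the spirit of Jones [15].

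The first consequence concerns the problem of Farid and Kazmi.

**Corollary 3.2.** *Let Assumption 2.7 hold, and let $C,Q,F_i,\phi_i,B,T_i$ be definable. For $x_0\in C$, the sequences $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ generated by (1.1) have finite length and converge to one point $p\in\Theta$, and $\|x_{n+1}-x_n\|=o(1/n)$. If the mapping $x_n\mapsto x_{n+1}$ satisfies (1.2) near $p$ with $\gamma\in(0,1)$, the rates of Theorem 3.1(iii) hold. Such a $\gamma$ exists when the data are semialgebraic.*

*Proof.* Put $J_i=T_r^{(F_i,\phi_i)}$ and $S=I-\delta A^*(I-J_2)A$. Since $I-J_2$ is firmly nonexpansive,
$$\|Sx-Sy\|^2\le\|x-y\|^2-\delta(2-\delta\|A\|^2)\,\|(I-J_2)Ax-(I-J_2)Ay\|^2.\tag{3.7}$$
The mapping $P_C(I-\mu B)$ is averaged [3] and $K$ is nonexpansive. So $W=KP_C(I-\mu B)J_1S$ is a nonexpansive self-mapping of $C$, and (1.1) iterates the averaged mapping $T=\beta I+(1-\beta)W$. The graphs of $P_C$ and $J_i$ are given by first-order formulas in the data, so $T$ is definable.

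Clearly $\Theta\subseteq\mathrm{Fix}(T)$. Conversely, let $Wx=x$ and $q\in\Theta$. Along the evaluation of $Wx$, the distance to $q$ cannot increase under $S$, $J_1$, $P_C(I-\mu B)$ or $K$, so it stays constant. By (3.7), $J_2Ax=Ax$, and thus $Sx=x$. Inequality (2.1), applied to $J_1$ and then to $P_C(I-\mu B)$, shows that both fix $x$. Hence $Kx=x$. Since $\mathrm{Fix}(K)=\bigcap_i\mathrm{Fix}(T_i)$ by [16] (see [14, Lemma 2.10]), we get $x\in\Theta$.

Now apply Theorem 3.1. The points $u_n$ and $y_n$ are images of $x_n$ under fixed nonexpansive mappings which fix $p$. $\square$

The next consequence concerns Douglas–Rachford splitting. The case $\mathcal A_1=0$ is the proximal point method.

**Corollary 3.3.** *Let $\mathcal A_1,\mathcal A_2$ be maximal monotone operators on $\mathbb R^d$ with definable graphs, such that $\mathcal A_1+\mathcal A_2$ has a zero. Let $r>0$ and $J_i=(I+r\mathcal A_i)^{-1}$. Then every sequence*
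$$x_{n+1}=x_n-J_1x_n+J_2(2J_1x_n-x_n)$$
*has finite length, and $\|x_{n+1}-x_n\|=o(1/n)$. If the graphs are semialgebraic, then $\|x_{n+1}-x_n\|=O(n^{-1-\vartheta})$ for some $\vartheta>0$.*

*Proof.* The iterated mapping is firmly nonexpansive and has a fixed point [13]. It is definable, and it is semialgebraic when the graphs are. Apply Theorem 3.1. $\square$

**Corollary 3.4.** *Let $\mathcal L$ be a subspace of the symmetric matrices of a given order, and let $E,W$ be symmetric. Suppose that the semidefinite program*
$$\min\{\langle W,X\rangle:X\succeq0,\ X\in E+\mathcal L\}$$
*has a feasible point $X^*$ and a matrix $S^*\succeq0$ with $S^*\in W+\mathcal L^\perp$ and $\langle X^*,S^*\rangle=0$. In Corollary 3.3, let $\mathcal A_1$ be the normal cone of the semidefinite cone and let $\mathcal A_2=W+N_{E+\mathcal L}$. Then $X_n=J_1x_n$ and $S_n=(X_n-x_n)/r$ are positive semidefinite, $\langle X_n,S_n\rangle=0$, and for some $\vartheta>0$,*
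$$\operatorname{dist}(X_n,E+\mathcal L)+\operatorname{dist}(S_n,W+\mathcal L^\perp)=O(n^{-1-\vartheta}).$$
*Neither strict feasibility nor strict complementarity is required.*

*Proof.* The operators are semialgebraic, and $X^*$ is a zero of their sum. The first two assertions hold because $J_1$ is the projection onto the semidefinite cone. With $g_n=x_n-x_{n+1}$, the definition of $J_2$ gives $X_n-g_n\in E+\mathcal L$ and $S_n+g_n/r\in W+\mathcal L^\perp$. $\square$

We end by showing the limits of Theorem 3.1.

**Example 3.5.** The exponents in (iii) are optimal. For rational $\gamma\in(0,1)$, the mapping $Tx=x-\gamma x^{1/\gamma}$ on $[0,1]$ is semialgebraic and firmly nonexpansive, and it satisfies (1.2). With $a=1/\gamma-1$ and $x_0>0$, we have $x_{n+1}^{-a}-x_n^{-a}\to a\gamma$. So $x_n$ and $\ell_n$ have exactly the orders in (iii).

The length cannot be bounded independently of $T$. For $\vartheta>0$, the orbit of $1$ under the firmly nonexpansive linear mapping $z\mapsto z/(1+i\vartheta)$ of $\mathbb C$ has length $\vartheta/(\sqrt{1+\vartheta^2}-1)\ge2/\vartheta$.

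**Example 3.6.** Definability cannot be omitted. *For each $\gamma\in(0,1)$ there is a firmly nonexpansive $T:\mathbb R^2\to\mathbb R^2$ with $\mathrm{Fix}(T)=\{0\}$ which satisfies (1.2) near $0$ and has an orbit with*
$$\limsup_n n^{\gamma/(2(1-\gamma))}\|x_n\|>0,\qquad\limsup_n n^{1/(2(1-\gamma))}\ell_n>0.\tag{3.8}$$
*For $\gamma\le1/2$, this orbit has infinite length.*

Identify $\mathbb R^2$ with $\mathbb C$. Put $f(r)=\min\{1,\max\{r-1,0\}\}$ and
$$\mathcal B(z)=3f(|z|)\,z/|z|+if(|z|)^2z,\qquad\mathcal B(0)=0.$$
This mapping is Lipschitz. For $r=|z|\notin\{0,1,2\}$, the symmetric part of its derivative in the polar frame is
$$\begin{pmatrix}3f'&rff'\\ rff'&3f/r\end{pmatrix}.$$
This matrix is positive semidefinite, since $r^3f\le8$ on $(1,2)$ and $f'=0$ outside $[1,2]$. Hence $\mathcal B$ is monotone.

Let $a=1/\gamma-1$ and $s_0=16^{-1/a}$. For $k\ge1$ put $\vartheta_k=s_{k-1}^a$ and $s_k=\vartheta_ks_{k-1}$. The operator
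$$\mathcal A(z)=\sum_{k\ge1}(\vartheta_k-\vartheta_{k+1})\,s_k\,\mathcal B(z/s_k)=\big(u(|z|)+iv(|z|)\big)z$$
is Lipschitz and monotone, with $0\le u,v\le1/8$. So $T=(I+\mathcal A)^{-1}$ is firmly nonexpansive, and $|x|/2\le|Tx|\le|x|$.

We have $v\ge s_k^a$ on $[s_k,\infty)$ and $v=s_{k-1}^a$ on $[2s_k,s_{k-1}]$. Thus $\mathrm{Fix}(T)=\{0\}$ and $v(r)\ge(r/2)^a$ for $0<r\le s_0$. Since $x-Tx=\mathcal A(Tx)$, the bound (1.2) holds near $0$.

On $[s_{k-1}/8,s_{k-1}]$ we have $v=\vartheta_k$ and $u\le24\vartheta_k^2$. The modulus of the orbit of $x_0=1$ decreases to $0$, by a factor of at most $2$ per step, so it visits $[s_{k-1}/2,s_{k-1}]$. While it lies in $[s_{k-1}/4,s_{k-1}]$, each step divides it by at most $1+25\vartheta_k^2$. It therefore lies in this interval for at least $(\log2)/(25\vartheta_k^2)$ indices $n\ge1$. At the last of these indices,
$$n\ge\frac{\log2}{25\vartheta_k^2},\qquad|x_n|\ge\tfrac14\vartheta_k^{1/a},\qquad\ell_{n-1}=|\mathcal Ax_n|\ge\tfrac14\vartheta_k^{1+1/a}.$$
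This proves (3.8). If $\gamma\le1/2$, then $n\ell_n\not\to0$. Since $\{\ell_n\}$ is nonincreasing, $\sum_n\ell_n=\infty$.
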